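\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),font=\upshape,nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{A Minimax Optimal Recovery Error for the\\ Robust TV-$\ell_2$ Model via Submodularity}
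\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the robust TV-$\ell_2$ model
$\min_x \frac12\dist(Cx-\tilde x\,|\,[-\lambda,\lambda]^n)^2+\eta\|Ax\|_1$,
which Li and Wang introduced to test an inexact accelerated proximal gradient method, and we ask what its dead zone $[-\lambda,\lambda]$ does to the recovery error.
Let $A$ be the incidence matrix of any connected graph, let $C=I$, and let the noise be uniform on $[-\sigma,\sigma]$.
We prove that, for $\lambda=\sigma$ and any small $\eta$, every sufficiently accurate minimizer recovers a signal of total variation $V$ with expected squared error $\mathcal O(\sigma V+\sigma^2/n)$, summed over all $n$ vertices.
The mean squared error thus has the parametric order $1/n$, with no logarithm and with a constant independent of the graph. For $\lambda=0$ on a path, no choice of $\eta$ improves on $n^{-2/3}$.
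We also determine the minimax risk on every connected graph, up to a universal factor and an additive $\sigma^2$, and show that the model attains it for all $V$ at once.
When $C$ is a box blur of width proportional to $n$, the model attains the minimax mean squared error within a factor $\sqrt{\ln n}$.
The main tool is a class of signals that encloses all minimizers and is closed under maxima.
\end{abstract}

\section{Introduction}
Total variation (TV) regularization was proposed by Rudin, Osher and Fatemi \cite{ROF} to remove noise from an image without erasing its edges.
It has since been extended to signals on graphs and to inverse problems, and its recovery error with a least squares fidelity term is well understood.

Recently, Li and Wang \cite{LW} formulated a variant in which residuals inside a \emph{dead zone} $[-\lambda,\lambda]$ are not penalized.
They use it as a benchmark for the inexact accelerated proximal gradient method (IAPG), and they call it robust because it ignores small deviations. Their theorems concern the cost of minimizing the objective.
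In this paper, we ask how close the resulting point is to the ground truth.
We show that for bounded noise the dead zone changes the order of the error, and that it makes the model optimal on every graph.

The words ``minimax optimal'' in the title have the following meaning.
Under uniform noise on $[-\sigma,\sigma]$, the worst-case expected squared error of the model over a TV ball is at most a universal constant times $\mathcal M+\sigma^2$, where $\mathcal M$ is the smallest worst-case error that any estimator can achieve.
The competing estimator may be tailored to the graph and to the radius of the ball, and it need not be efficiently computable.

\subsection{Problem formulation}
Let $G$ be a connected graph on $[n]:=\{1,\dots,n\}$, with $n\ge2$ and maximum degree $d$. Let $A$ be its incidence matrix, so that
\[
\TV(x):=\|Ax\|_1=\sum_{\text{edges }pq}|x_p-x_q|.
\]
We observe $\tilde x=C\bar x+\xi$, where $\bar x\in\RR^n$ is the ground truth and $\xi$ is noise. For $\lambda\ge0$ and $\eta>0$, the robust TV-$\ell_2$ model is
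\begin{equation}\label{eq:model}
\min_{x\in\RR^n}F(x):=f(x)+\eta\TV(x),\qquad
f(x):=\tfrac12\dist\big(Cx-\tilde x\;|\;[-\lambda,\lambda]^n\big)^2 .
\end{equation}
This is \cite[(1.2)]{LW} when $G$ is a path and $C$ is a box blur. For a grid, $\TV$ is the anisotropic total variation of an image.
We take $C=I$ until Section \ref{sec:blur}.

A point $x$ is an \emph{$\varepsilon$-minimizer} if $F(x)\le\min F+\varepsilon$.
Problem \eqref{eq:model} may have many minimizers, and IAPG only guarantees an $\varepsilon$-minimizer. We therefore bound $\|x-\bar x\|$ for all such points.

\subsection{Motivations}
Bounded noise with a known bound arises from quantization. With subtractive dither, the rounding errors are independent and exactly uniform \cite{GS}.
Each observation then confines $\bar x_i$ to an interval, and a noise value near $\pm\sigma$ gives a very accurate one-sided bound on the signal.
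Least squares averages these informative observations with the others, whereas a dead zone of the right width responds only to them.
This suggests a gain. Its size is not obvious, because the signal may vary everywhere and the graph is arbitrary.

\subsection{Literature reviews}
All errors in this discussion are squared errors summed over the vertices, for signals with $\TV(\bar x)\le V$, and we omit additive lower order terms.

For $\lambda=0$ on a path, the error is $\mathcal O(\sigma^{4/3}V^{2/3}n^{1/3})$ by Mammen and van de Geer \cite{MvdG}, which is minimax for Gaussian noise \cite{DJ}.
Padilla et al.\ \cite{PSST} extended this upper bound to every connected graph.
On grids of dimension at least two, H\"utter and Rigollet \cite{HR} obtained $\sigma V$ times a logarithmic factor, and Sadhanala et al.\ \cite{SWT} showed that Gaussian noise makes such a factor unavoidable.
See \cite{Zhang,GC} for recent work on the planar estimator and on quantile losses.
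The sub-Gaussian bounds of \cite{PSST,HR} are the best guarantees we know for TV denoising on graphs under uniform noise.

Noise with a sharp edge is known to permit faster rates.
The closest results concern the $L^1$ error for monotone boundaries \cite{KST}, H\"older regression with irregular errors \cite{MR,JMR}, and consistent reconstruction in a fixed dimension \cite{PW}.
Fitting uniform noise in the $\ell^\infty$ norm is also an established practice \cite{Clason}.
In particular, minimizing $\TV$ subject to $\|x-\tilde x\|_\infty\le\lambda$, which is the limit of \eqref{eq:model} as $\eta\to0$, appears as a test problem in \cite[Section 6.3]{LFP}.
We are not aware of a risk bound for either formulation.

Our proof borrows from learning theory.
Classifying vertices by a minimum cut is due to Blum and Chawla \cite{BC}, and Kleinberg \cite{Kleinberg} bounded the VC dimension of small cuts.
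Leave-one-out analysis \cite{HLW} gives bounds without logarithms for classes of sets closed under intersection \cite{HSW}.
We find a real-valued class with a similar closure property inside \eqref{eq:model}, and we then extract the dependence on $G$ from it.

\subsection{Our contributions}
\begin{enumerate}
\item We bound the error of all $\varepsilon$-minimizers of \eqref{eq:model} by a packing quantity $\mathcal R_G$, which never exceeds $\sigma V+\sigma^2/n$ (Theorem \ref{thm:main}).
For uniform noise, this removes the factor $n^{1/3}$ from the known bound on general graphs and the logarithm from the known bound on grids.
\item We prove that $\mathcal R_G$ is the minimax risk on every connected graph, in the sense explained above (Theorem \ref{thm:minimax}). We also prove that $\lambda=0$ loses a power of $n$ on the path, even if $\eta$ is chosen with knowledge of $\bar x$ (Proposition \ref{prop:rof}).
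\item For the box blur of \cite{LW}, we show that the mean squared error is $\mathcal O(\sqrt{\ln n/n})$ and that no estimator improves on $n^{-1/2}$ (Theorem \ref{thm:blur}).
\end{enumerate}
These results need bounded noise. They do not cover the Gaussian experiment in \cite{LW}.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelim} introduces subminimizers, and Section \ref{sec:env} uses them to enclose all $\varepsilon$-minimizers.
Section \ref{sec:upper} bounds the size of this enclosure.
Section \ref{sec:lower} contains lower bounds, examples, and a choice of $\lambda$ from the data.
Section \ref{sec:blur} treats the box blur.

\section{Preliminaries}\label{sec:prelim}
This section fixes the noise model, defines the quantity that governs the error, and develops the order structure used in all later sections.

\subsection{Notations and definitions}
Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are coordinatewise.
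We write $[x,y]:=\{z:x\le z\le y\}$. For $c\in\RR$, the vector $x+c$ has coordinates $x_i+c$.
The norm $\|\cdot\|$ is Euclidean.
For $T\subseteq[n]$, we denote by $\one_T$ its indicator vector and by $\partial T$ the set of edges with exactly one end in $T$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.
Numbers under relation signs refer to explanations given after the display.

The next fact is standard, and each item can be checked on a single edge.
\begin{fact}[coarea formula and submodularity, see \cite{CD}]\label{fact:tv}
For all $x,y\in\RR^n$ and $c\in\RR$:
\begin{enumerate}
\item $\TV(x+c)=\TV(x)=\int_\RR|\partial\{p:x_p>t\}|\,dt$;
\item $\TV(x\vee y)+\TV(x\wedge y)\le\TV(x)+\TV(y)$.
\end{enumerate}
\end{fact}

\begin{assumption}[bounded noise with sharp edges]\label{ass:noise}
The variables $\xi_1,\dots,\xi_n$ are independent and take values in $[-\sigma,\sigma]$, where $\sigma>0$. For some $\rho\ge2\sigma$, all $i$ and all $s\in[0,\rho]$,
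\[
\PP(\sigma+\xi_i\le s)\ge s/\rho,\qquad \PP(\sigma-\xi_i\le s)\ge s/\rho .
\]
\end{assumption}
\begin{remark}
By \emph{uniform noise} we mean that $\xi$ is uniform on $[-\sigma,\sigma]^n$. It satisfies the assumption with $\rho=2\sigma$.
Any density that is bounded below near both endpoints, such as a truncated Gaussian, satisfies it with some $\rho$.
The $\xi_i$ need not be centered or identically distributed.
\end{remark}

\begin{definition}[packing profile]\label{def:profile}
For $b\in\N=\{1,2,\dots\}$, let $N_G(b)$ be the largest value of $\sum_j1/|T_j|$ over families of disjoint nonempty sets $T_j\subseteq[n]$ with $|\partial T_j|<b$. Define
\[
\mathcal R_G(V,\sigma):=\inf_{b\in\N}\Big\{\frac{\sigma V}{b}+\sigma^2N_G(b)\Big\}.
\]
\end{definition}
Since $G$ is connected, $1/n=N_G(1)\le N_G(b)\le n$. Hence
\begin{equation}\label{eq:Rbasic}
\sigma^2/n\le\mathcal R_G(V,\sigma)\le\min\{\sigma V+\sigma^2/n,\;n\sigma^2\}.
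\end{equation}

\subsection{Subminimizers of the total variation}
The following is a discrete version of the notion of a subsolution in obstacle problems. It depends on the ground truth and is used only in the analysis.

\begin{definition}[subminimizer]
Fix $\bar x\in\RR^n$. A vector $x\ge\bar x$ is a subminimizer if $\TV(x)\le\TV(z)$ for all $z\in[\bar x,x]$.
\end{definition}

\begin{lemma}[calculus of subminimizers]\label{lem:sub}
Fix $\bar x\in\RR^n$.
\begin{enumerate}
\item If $x$ is a subminimizer and $z\ge\bar x$, then $\TV(x\vee z)\le\TV(z)$. In particular, $\TV(x)\le\TV(\bar x)$.
\item The maximum of two subminimizers is a subminimizer.
\item For every $x\ge\bar x$, the function $\TV$ has a largest minimizer $z$ on $[\bar x,x]$. It is also the largest subminimizer below $x$.
\item The vector $z$ in {\upshape(iii)} satisfies $\|x-z\|_\infty\le\TV(x)-\TV(z)$.
\end{enumerate}
\end{lemma}
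\begin{proof}
For (i), note that $x\wedge z\in[\bar x,x]$, so $\TV(x\wedge z)\ge\TV(x)$. Now apply Fact \ref{fact:tv}(ii).

For (ii), let $x,y$ be subminimizers and let $z\in[\bar x,x\vee y]$. Applying (i) twice gives
\[
\TV(x\vee y)=\TV(x\vee y\vee z)\le\TV(y\vee z)\le\TV(z).
\]

For (iii), the minimizers on $[\bar x,x]$ form a compact set, which is closed under $\vee$ by Fact \ref{fact:tv}(ii).
A minimizer $z$ with the largest coordinate sum is therefore the largest minimizer. It is clearly a subminimizer.
If $y\le x$ is a subminimizer, then $y\vee z$ is a minimizer by (i), so $y\le z$.

For (iv), put $z^s:=z\vee(x-s)$ for $s\in[0,\|x-z\|_\infty]$. This path leads from $x$ to $z$.
Let $s<s'$ lie in this interval, and put $c:=s'-s$. Then $(z+c)\vee z^s=z^{s'}+c$.
The vector $(z+c)\wedge z^s$ lies in $[z,x]$ and differs from $z$, so its total variation is strictly larger than $\TV(z)$.
Fact \ref{fact:tv} now gives $\TV(z^{s'})<\TV(z^s)$.
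The function $s\mapsto\TV(z^s)$ is piecewise affine with integer slopes, so all its slopes are at most $-1$. This proves (iv).
\end{proof}

For $u\ge0$, we define $H_{\bar x}(u)$ by requiring that $\bar x+H_{\bar x}(u)$ be the largest subminimizer below $\bar x+u$.
This map is semialgebraic, hence measurable. From the definition,
\begin{equation}\label{eq:H}
0\le H_{\bar x}(u)\le u,\qquad
H_{\bar x}(u)\le H_{\bar x}(u')\ \text{ if }u\le u',\qquad
H_{\bar x}(2u)=2H_{\bar x/2}(u).
\end{equation}

\section{A deterministic envelope for inexact minimizers}\label{sec:env}
In this section we separate the noise from the parameters of the model. For $\|\xi\|_\infty\le\sigma$, define
\begin{equation}\label{eq:E}
E:=H_{\bar x}(\sigma+\xi)\vee H_{-\bar x}(\sigma-\xi),\qquad
\delta:=|\lambda-\sigma|+\eta d+\sqrt{2\varepsilon}+\varepsilon/\eta .
\end{equation}
The vector $E$ does not depend on $(\lambda,\eta,\varepsilon)$.

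\begin{proposition}[all inexact minimizers lie in one envelope]\label{prop:env}
Let $C=I$ and $\|\xi\|_\infty\le\sigma$. For all $\lambda\ge0$, $\eta>0$ and $\varepsilon\ge0$, every $\varepsilon$-minimizer $x$ of \eqref{eq:model} satisfies
\[
(\forall i\in[n])\qquad|x_i-\bar x_i|\le E_i+\delta .
\]
\end{proposition}
\begin{proof}
Changing the signs of $x$, $\bar x$ and $\xi$ preserves the problem. It therefore suffices to show that $x\le\bar x+H_{\bar x}(\sigma+\xi)+\delta$.

We first bound how far the residual leaves the dead zone.
The function $F$ is coercive, so it has a minimizer $x^\star$.
We have $\nabla f(x^\star)=-\eta A^\top v$ with $\|v\|_\infty\le1$, and hence $\|\nabla f(x^\star)\|_\infty\le\eta d$. Moreover,
\[
\varepsilon\ge F(x)-F(x^\star)
\underset{(1)}\ge f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle
\underset{(2)}\ge\tfrac12\|\nabla f(x)-\nabla f(x^\star)\|^2 .
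\]
Step (1) holds because $-\nabla f(x^\star)$ is a subgradient of $\eta\TV$ at $x^\star$.
Step (2) holds for every convex function with a $1$-Lipschitz gradient \cite[Theorem 2.1.5]{Nesterov}.
Since $x_i-\tilde x_i-\lambda\le|\nabla_if(x)|$, we obtain $x\le\bar x+(\sigma+\xi)+c$, where $c:=\delta-\varepsilon/\eta$. Thus
\[
x':=(x-c)\vee\bar x\in[\bar x,\ \bar x+\sigma+\xi].
\]

Next, let $z$ be the largest subminimizer below $x'$.
The $i$th term of $f$ is nondecreasing on $[\tilde x_i-\lambda,\infty)$, and $z_i+c\ge\bar x_i+\sigma-\lambda\ge\tilde x_i-\lambda$.
Therefore $f((z+c)\wedge x)\le f(x)$. As $x$ is an $\varepsilon$-minimizer, it follows that
\[
\TV((z+c)\wedge x)\ge\TV(x)-\varepsilon/\eta .
\]
We also have $(z+c)\vee x=x'+c$, so Fact \ref{fact:tv} yields $\TV(x')\le\TV(z)+\varepsilon/\eta$.
By Lemma \ref{lem:sub}(iv), $x'\le z+\varepsilon/\eta$.
Finally, $x\le x'+c$, and $z\le\bar x+H_{\bar x}(\sigma+\xi)$ by \eqref{eq:H}. Combining these three inequalities completes the proof.
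\end{proof}

\begin{remark}
The proposition is deterministic, so the parameters may depend on the data.
Some dependence on $\lambda-\sigma$ is necessary: if $\bar x$ is constant and $\lambda>\sigma$, then $\bar x+(\lambda-\sigma)$ is a minimizer.
\end{remark}

\section{Recovery error on an arbitrary graph}\label{sec:upper}
Our goal is now to bound $\EE\|E\|^2$.
We relax the upper constraint at one vertex at a time, which produces $n$ subminimizers.
Section \ref{ssec:private} bounds the total variation of the parts where one of them exceeds all the others.
Section \ref{ssec:loo} shows that the heights of these parts control the error.
Section \ref{ssec:main} states the resulting theorem.

\subsection{Private parts of subminimizers}\label{ssec:private}
\begin{lemma}[private parts have small total variation]\label{lem:private}
Let $x^1,\dots,x^n$ be subminimizers, and define their private parts by
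$\pi^i:=\big(x^i-\bigvee_{j\ne i}x^j\big)_+$.
Then the $\pi^i$ have disjoint supports, and
\[
\sum_{i=1}^n\TV(\pi^i)\le4\TV(\bar x).
\]
\end{lemma}
\begin{proof}
The supports are disjoint by definition.
Let $J$ be a uniformly random subset of $[n]$, and put $x^J:=\bar x\vee\bigvee_{j\in J}x^j$.
By Lemma \ref{lem:sub}(i) and (ii), $\TV(x^J)\le\TV(\bar x)$ for every $J$.

For a vertex $p$ and a level $t$, let $I_p(t):=\{j:x^j_p>t\}$. Then $\pi^i_p=\int_\RR\one[I_p(t)=\{i\}]\,dt$.
Fix an edge $pq$ and define
\[
\nu(t):=\sum_i\big|\one[I_p(t)=\{i\}]-\one[I_q(t)=\{i\}]\big|\in\{0,1,2\}.
\]
Let $S_t$ be the event that exactly one of $x^J_p$, $x^J_q$ exceeds $t$. We claim that $\nu(t)\le4\PP(S_t)$.

If $\nu(t)>0$, we may assume by symmetry that $I_p(t)=\{i\}\ne I_q(t)$.
Since $n\ge2$, this forces $\bar x_p\le t$, so $x^J_p>t$ exactly when $i\in J$.
If $I_q(t)$ is empty, then $\nu(t)=1$ and $\PP(S_t)=1/2$.
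Otherwise $I_q(t)$ contains some $j\ne i$, and $S_t$ contains the event $\{j\in J,\ i\notin J\}$, which has probability $1/4$.
If in addition $\nu(t)=2$, then $I_q(t)=\{j\}$, and $S_t$ also contains $\{i\in J,\ j\notin J\}$. This proves the claim.

Integrating over $t$ gives
\[
\sum_i|\pi^i_p-\pi^i_q|\le\int_\RR\nu(t)\,dt\le4\,\EE|x^J_p-x^J_q|.
\]
Summing over the edges finishes the proof.
\end{proof}

\subsection{Leave-one-out estimates}\label{ssec:loo}
In this subsection, $\zeta$ is a random vector in $[0,\rho]^n$ with independent coordinates.
For $J\subseteq[n]$, let $\zeta^J$ be obtained from $\zeta$ by replacing the coordinates in $J$ by $\rho$.
We denote by $\pi^i$ the private parts of the subminimizers
\[
x^i:=\bar x+H_{\bar x}(\zeta^{\{i\}}),\qquad i\in[n].
\]

\begin{lemma}[heights of private parts bound the error]\label{lem:loo}
Let $\Gamma_i(r):=\EE(r-\zeta_i)_+=\int_0^r\PP(\zeta_i\le s)\,ds$. Then, for every $i$,
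\[
\EE\,\Gamma_i\big(H_{\bar x}(\zeta)_i\big)\le\EE\|\pi^i\|_\infty .
\]
\end{lemma}
\begin{proof}
The variable $r_i:=H_{\bar x}(\zeta^{\{i\}})_i$ is independent of $\zeta_i$, and $r_i\ge H_{\bar x}(\zeta)_i$ by \eqref{eq:H}.
For $j\ne i$ we have $x^j_i\le\bar x_i+\zeta_i$. Therefore $\pi^i_i\ge(r_i-\zeta_i)_+$, and so
$\EE\|\pi^i\|_\infty\ge\EE\,\Gamma_i(r_i)$. The function $\Gamma_i$ is nondecreasing, which gives the claim.
\end{proof}

The next proposition brings in the geometry of $G$.
Its proof bounds the worst-case error in terms of itself, so it must treat the whole TV ball at once.

\begin{proposition}[size of the largest subminimizer]\label{prop:size}
Let $\zeta$ be uniform on $[0,\rho]^n$. For all $V\ge0$ and $b\in\N$,
\[
\Sigma:=\sup_{\TV(\bar x)\le V}\EE\|H_{\bar x}(\zeta)\|^2\le\frac{16\rho V}{b}+64\rho^2N_G(b).
\]
\end{proposition}
\begin{proof}
Note that $\Sigma\le n\rho^2<\infty$. Fix $\bar x$ with $\TV(\bar x)\le V$. We need two intermediate estimates.

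The first bounds the Euclidean norms of the private parts.
Let $J$ be a uniformly random subset of $[n]$, independent of $\zeta$. Then
\begin{equation}\label{eq:thin}
\begin{split}
\EE\sum_i\|\pi^i\|^2
&\underset{(1)}\le\EE\sum_p\max_i H_{\bar x}(\zeta^{\{i\}})_p^2
\underset{(2)}\le2\,\EE\|H_{\bar x}(\zeta^J)\|^2\\
&\underset{(3)}\le2\,\EE\|H_{\bar x}(2\zeta)\|^2
\underset{(4)}=8\,\EE\|H_{\bar x/2}(\zeta)\|^2\le8\Sigma .
\end{split}
\end{equation}
At (1), we used that the supports are disjoint and that $\pi^i\le x^i-\bar x$.
At (2), given $\zeta$ and $p$, an index attaining the maximum belongs to $J$ with probability $1/2$, and $H_{\bar x}$ is monotone.
At (3), we used that $\zeta^J$ has the same law as $(\min\{2\zeta_i,\rho\})_{i\in[n]}$.
At (4), we used \eqref{eq:H}.

The second estimate is deterministic. Let $T_i(s):=\{p:\pi^i_p>s\}$. This set is nonempty for $0\le s<\|\pi^i\|_\infty$, and we sort these levels into three kinds.
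\begin{enumerate}[label=(\alph*)]
\item The levels with $|\partial T_i(s)|\ge b$ have measure at most $\TV(\pi^i)/b$, by Fact \ref{fact:tv}(i).
\item The levels with $s|T_i(s)|>16\rho$ have measure at most $\|\pi^i\|^2/(32\rho)$, because $\|\pi^i\|^2=\int_0^\infty2s|T_i(s)|\,ds$.
\item If other levels remain, let $T_i$ be the smallest of their sets $T_i(s)$. Each remaining level satisfies $s\le16\rho/|T_i(s)|\le16\rho/|T_i|$, so these levels have measure at most $16\rho/|T_i|$.
\end{enumerate}
The sets $T_i$ from (c) are disjoint and nonempty, and they satisfy $|\partial T_i|<b$.
Summing over $i$ and using Lemma \ref{lem:private}, we get
\begin{equation}\label{eq:levels}
\sum_i\|\pi^i\|_\infty\le\frac{4V}{b}+\frac1{32\rho}\sum_i\|\pi^i\|^2+16\rho N_G(b).
\end{equation}

We now combine the two estimates. Here $\Gamma_i(r)=r^2/(2\rho)$ on $[0,\rho]$. Lemma \ref{lem:loo}, \eqref{eq:levels} and \eqref{eq:thin} give
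\[
\EE\|H_{\bar x}(\zeta)\|^2\le2\rho\,\EE\sum_i\|\pi^i\|_\infty
\le\frac{8\rho V}{b}+\frac\Sigma2+32\rho^2N_G(b).
\]
Take the supremum over $\bar x$ and subtract $\Sigma/2$.
\end{proof}

\subsection{Overall recovery error}\label{ssec:main}
We can now state our first major result. In it, $x$ denotes any measurable selection of an $\varepsilon$-minimizer.

\begin{theorem}[parametric recovery error on every graph]\label{thm:main}
Let $C=I$, let Assumption \ref{ass:noise} hold, and let $\TV(\bar x)\le V$.
\begin{enumerate}
\item The envelope in \eqref{eq:E} satisfies $\EE\|E\|^2\le128\,\mathcal R_G(V,\rho)$.
\item If
\begin{equation}\label{eq:params}
\lambda=\sigma,\qquad0<\eta\le\frac{\sigma}{nd},\qquad0\le\varepsilon\le\frac{\eta\sigma}{n},
\end{equation}
then every $\varepsilon$-minimizer $x$ of \eqref{eq:model} satisfies
\[
\EE\|x-\bar x\|^2\le180\,\mathcal R_G(V,\rho)\le180\Big(\rho V+\frac{\rho^2}{n}\Big).
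\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show (i). By Assumption \ref{ass:noise}, each $\sigma+\xi_i$ is stochastically smaller than a uniform variable on $[0,\rho]$.
The coordinates are independent and $H_{\bar x}$ is monotone, so $\EE\|H_{\bar x}(\sigma+\xi)\|^2\le\Sigma$.
The same holds for $H_{-\bar x}(\sigma-\xi)$. Hence $\EE\|E\|^2\le2\Sigma$, and Proposition \ref{prop:size} gives (i).

We now show (ii). Under \eqref{eq:params} we have $\delta\le(2+\sqrt2)\sigma/n\le2\rho/n$.
By \eqref{eq:Rbasic}, $n\delta^2\le4\mathcal R_G(V,\rho)$.
Proposition \ref{prop:env} gives $\|x-\bar x\|\le\|E\|+\sqrt n\,\delta$.
The claim follows from Minkowski's inequality, since $(\sqrt{128}+2)^2<180$.
\end{proof}

\begin{remark}
The parameters \eqref{eq:params} do not involve $V$, and $\eta$ only has to be small enough.
By \cite[Sections 5 and 7]{LW}, IAPG produces an $\varepsilon$-minimizer of \eqref{eq:model} with $\mathcal O(\varepsilon^{-1/2}\ln\varepsilon^{-1})$ oracle calls, where the constant depends on the instance.
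Theorem \ref{thm:main} identifies a sufficient tolerance: for $\eta=\sigma/(nd)$, one may take $\varepsilon=\sigma^2/(n^2d)$.
\end{remark}

Part of the gain survives when the noise density vanishes at the endpoints.
\begin{corollary}[softer edges]
Replace $s/\rho$ in Assumption \ref{ass:noise} by $(s/\rho)^\alpha$, where $\alpha>0$. If $\TV(\bar x)\le V$, then
\[
\EE\sum_iE_i^{1+\alpha}\le2(1+\alpha)\rho^\alpha(4V+\rho).
\]
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:loo} to $\zeta=\sigma+\xi$, for which $\Gamma_i(r)\ge r^{1+\alpha}/((1+\alpha)\rho^\alpha)$ on $[0,\rho]$.
Since $G$ is connected, $\|\pi^i\|_\infty\le\TV(\pi^i)+\min_p\pi^i_p$.
The minimum is positive for at most one $i$, and it never exceeds $\rho$.
Lemma \ref{lem:private} thus gives $\sum_i\|\pi^i\|_\infty\le4V+\rho$. Add the same bound for $(-\bar x,-\xi)$.
\end{proof}
For fixed $V$ and $\rho$, and $1\le\alpha<2$, H\"older's inequality then gives $\EE\|E\|^2/n=\mathcal O(n^{-2/(1+\alpha)})$, which is still $o(n^{-2/3})$.

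\section{Minimax optimality and the role of the dead zone}\label{sec:lower}
Throughout this section the noise is uniform and $C=I$.
We show that Theorem \ref{thm:main} is sharp on every graph, compute some examples, and then examine the choice of $\lambda$.

\subsection{The minimax risk of every graph}
Let
\[
\mathcal M_G(V,\sigma):=\inf_{\hat x}\ \sup_{\TV(\bar x)\le V}\EE\|\hat x(\tilde x)-\bar x\|^2,
\]
where the infimum is over all measurable estimators. The following is our second major result.

\begin{theorem}[the robust model is minimax optimal]\label{thm:minimax}
For every connected graph $G$ and every $V\ge0$,
\[
\mathcal R_G(V,\sigma)\le\max\{32\,\mathcal M_G(V,\sigma),\ 4\sigma^2\}.
\]
Consequently, every $\varepsilon$-minimizer $x$ with the parameters \eqref{eq:params} satisfies
\[
\sigma^2+\sup_{\TV(\bar x)\le V}\EE\|x-\bar x\|^2\ \asymp\ \sigma^2+\mathcal M_G(V,\sigma)\ \asymp\ \sigma^2+\mathcal R_G(V,\sigma).
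\]
\end{theorem}
\begin{proof}
Write $\mathcal R=\mathcal R_G(V,\sigma)$, and assume that $\mathcal R>4\sigma^2$.
By \eqref{eq:Rbasic}, $V\ge\sigma/n=\sigma N_G(1)$.
Since $N_G\ge1/n$, there is a largest $b\in\N$ with $b\sigma N_G(b)\le V$.
For this $b$ we have $\mathcal R\le2\sigma V/b$. Hence $\beta:=V/(\sigma b)$ satisfies $\beta\ge\mathcal R/(2\sigma^2)>2$.

By maximality, $N_G(b+1)>V/(\sigma(b+1))\ge\beta/2$.
So there are disjoint nonempty sets $T_j$ with $|\partial T_j|\le b$ and $\sum_j1/|T_j|>\beta/2$.
Discard sets one at a time until this sum is at most $\beta$.
Each term is at most $1<\beta/2$, so the sum remains at least $\beta/2$.

For the sets that are left, put $h^j:=(\sigma/|T_j|)\one_{T_j}$. Then $\|h^j\|_1=\sigma$, and every sum of distinct $h^j$ has total variation at most $\sigma b\beta=V$. Lemma \ref{lem:assouad} gives
\[
\mathcal M_G(V,\sigma)\ge\frac18\sum_j\frac{\sigma^2}{|T_j|}\ge\frac{\sigma^2\beta}{16}\ge\frac{\mathcal R}{32}.
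\]
The last assertion follows from Theorem \ref{thm:main}, because $\mathcal R_G(V,2\sigma)\le4\mathcal R_G(V,\sigma)$.
\end{proof}

\subsection{Examples}
If $b>d$, all singletons are admissible in Definition \ref{def:profile}, so $N_G(b)=n$. If $G$ is $k$-edge-connected, then $N_G(k)=1/n$. Therefore
\[
\min\Big\{\frac{\sigma V}{d}+\frac{\sigma^2}n,\ n\sigma^2\Big\}\le\mathcal R_G(V,\sigma)\le\min\Big\{\frac{\sigma V}{k}+\frac{\sigma^2}n,\ n\sigma^2\Big\}.
\]
\begin{enumerate}
\item On paths, grids and all other connected graphs of bounded degree, the minimax risk is of order $\sigma V$ for $4d\sigma<V\le n\sigma$. In contrast with Gaussian noise, a path is no harder than a grid.
\item Complete graphs and hypercubes have $k=d$, so the two bounds coincide.
\item Join $m$ cliques of size $s\ge4$ in a row by single edges. A set with fewer than $s-1$ boundary edges is a union of cliques, so $N_G(b)=m/s$ for $3\le b\le s-1$. As $d\le s+1$, we obtain
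\[
\mathcal R_G(V,\sigma)\asymp\min\Big\{\sigma V+\frac{\sigma^2}{n},\ \frac{\sigma V+m\sigma^2}{s},\ n\sigma^2\Big\}.
\]
This has two linear regimes separated by a plateau. The same parameters \eqref{eq:params} serve all of them.
\end{enumerate}

\subsection{The model without a dead zone}
One may wonder whether least squares already benefits from uniform noise. The next result shows that it does not.

\begin{proposition}[no choice of $\eta$ replaces the dead zone]\label{prop:rof}
Let $G$ be a path, let $\sigma\le V\le n\sigma$, and let $\bar x_i=Vi/n$. Let $x^\eta$ be the minimizer of \eqref{eq:model} with $\lambda=0$. If $n$ exceeds a universal constant, then
\[
\EE\inf_{\eta>0}\|x^\eta-\bar x\|^2\gtrsim\sigma^{4/3}V^{2/3}n^{1/3}.
\]
\end{proposition}
\begin{proof}
Put $h:=x^\eta-\bar x$ and $Q_j:=\sum_{i\le j}(h_i-\xi_i)$ for $0\le j\le n$.
Summing the optimality conditions shows that $|Q_j|\le\eta$, with equality whenever $x^\eta_{j+1}\ne x^\eta_j$.

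Consider disjoint blocks $(k,k+3s]$ of the path.
Call a block \emph{good} if the noise sums over its first and last thirds are both at least $3\sigma\sqrt s$, and all initial partial sums of the noise in its middle third lie in $[-\sigma\sqrt s,\sigma\sqrt s]$.
By the central limit theorem and Kolmogorov's maximal inequality, there are universal constants $s_0\ge2$ and $c>0$ such that a block is good with probability at least $c$ whenever $s\ge s_0$.
Take $s:=\max\{s_0,\lceil(n\sigma/V)^{2/3}\rceil\}$.

Fix a good block. If $x^\eta$ is constant on its middle third, then the squared error on the block is at least $(V/n)^2(s^3-s)/12\ge\sigma^2/16$.
Otherwise $|Q_j|=\eta$ for some $j$ in the middle third.
If $Q_j=\eta$, then $Q_j\ge Q_k$, and so
\[
\sum_{k<i\le j}h_i\ge\sum_{k<i\le j}\xi_i\ge\sigma\sqrt s .
\]
If $Q_j=-\eta$, then $Q_{k+3s}\ge Q_j$, and the same bound holds for the sum over $j<i\le k+3s$.
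In both cases, the Cauchy--Schwarz inequality gives a squared error of at least $\sigma^2/3$ on the block.

Being good does not depend on $\eta$, and there are $\lfloor n/(3s)\rfloor\gtrsim n^{1/3}(V/\sigma)^{2/3}$ blocks.
\end{proof}

\subsection{Choosing the dead zone from the data}
If $\sigma$ is unknown, a simple estimate preserves the parametric rate.
As in \cite{PSST}, list the vertices $p_1,\dots,p_n$ in the order of their first visit by a depth-first traversal of a spanning tree. With $m:=\lfloor n/2\rfloor$, define
\[
\hat\sigma:=\frac3{2m}\sum_{k=1}^m|\tilde x_{p_{2k}}-\tilde x_{p_{2k-1}}|.
\]

\begin{proposition}[unknown noise level]\label{prop:data}
Use the parameters \eqref{eq:params} with $\hat\sigma$ in place of $\sigma$. If $\TV(\bar x)\le V\le n\sigma$, then every $\varepsilon$-minimizer satisfies $\EE\|x-\bar x\|^2\lesssim\sigma V+\sigma^2$.
\end{proposition}
\begin{proof}
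The traversal crosses each tree edge at most twice, so $\sum_k|\bar x_{p_{k+1}}-\bar x_{p_k}|\le2V$.
Replacing $\tilde x$ by $\xi$ therefore changes $\hat\sigma$ by at most $3V/m$.
After this replacement, the estimate has mean $\sigma$ and variance $\sigma^2/(2m)$. Hence
\[
n\,\EE(\hat\sigma-\sigma)^2\lesssim\sigma^2+V^2/n\le\sigma^2+\sigma V .
\]
In \eqref{eq:E} we now have $\delta\le|\hat\sigma-\sigma|+4\hat\sigma/n\le3|\hat\sigma-\sigma|+4\sigma/n$.
Conclude by Proposition \ref{prop:env}, Theorem \ref{thm:main}(i) and \eqref{eq:Rbasic}.
\end{proof}

\section{Recovery error under the box blur}\label{sec:blur}
This section treats the deblurring problem of \cite[Section 8.2]{LW}.
Let $G$ be a path, let $l\in\N$ with $m:=2l+1\le n$, and define
\begin{equation}\label{eq:blur}
w(t):=\min\{t-1,\,l,\,n-t\},\qquad(Cx)_t:=\frac1{2w(t)+1}\sum_{|i-t|\le w(t)}x_i .
\end{equation}
The divisor in \cite{LW} is $2w(t)$. We divide by the number of terms, so that the first and last rows are defined.
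The fidelity term is no longer separable, and we use a direct argument instead of subminimizers.

\begin{theorem}[near-optimal deblurring]\label{thm:blur}
Let $C$ be given by \eqref{eq:blur}, and suppose that $n\le\kappa m$ with $\kappa\in\N$.
\begin{enumerate}
\item Let Assumption \ref{ass:noise} hold, and let $\TV(\bar x)\le V$ with $\rho\le V\le n\rho$.
If $\lambda=\sigma$, $0<\eta\le\sigma/(2n^3)$ and $\varepsilon\le\eta\sigma$, then every $\varepsilon$-minimizer $x$ of \eqref{eq:model} satisfies
\[
\EE\|x-\bar x\|^2\lesssim\kappa^3V^{3/2}\sqrt{\rho\,n\ln n}.
\]
\item Let the noise be uniform, and let $2\sigma\le V\le m\sigma/4$. Then every estimator $\hat x$ satisfies
\[
\sup_{\TV(\bar x)\le V}\EE\|\hat x-\bar x\|^2\gtrsim\kappa^{-1/2}V^{3/2}\sqrt{\sigma n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show (i). Put $h:=x-\bar x$. Since $F(x)\le F(\bar x)+\varepsilon\le2\eta V$, we have $\TV(h)\le3V$ and $2f(x)\le4\eta V\le\rho^2/n^2$.
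The window sums $r_t:=(2w(t)+1)(Ch)_t$ therefore satisfy
\begin{equation}\label{eq:tube}
-m(\sigma-\xi_t+\rho/n)\le r_t\le m(\sigma+\xi_t+\rho/n).
\end{equation}
Also $|h_1|=|(Ch)_1|\le2\sigma+\rho/n\le2V$, so $\|h\|_\infty\le5V$.

The increments $g_t:=r_{t+1}-r_t$, for $1\le t\le n-l-1$, are
\begin{equation}\label{eq:g}
g_t=h_{2t}+h_{2t+1}\quad(t\le l),\qquad g_t=h_{t+l+1}-h_{t-l}\quad(t>l).
\end{equation}
Hence $\|g\|_\infty\le10V$, and the sequence $g$, extended by zero at both ends, has total variation $\lesssim V$.
The first formula in \eqref{eq:g} gives
\[
\sum_{i\le m}h_i^2=h_1^2+\frac12\sum_{t\le l}\big(g_t^2+(h_{2t+1}-h_{2t})^2\big)\lesssim\|g\|^2+V^2 .
\]
The second reads $h_{i+m}=h_i+g_{i+l}$. So the norm of $h$ grows by at most $\|g\|$ from one block of length $m$ to the next. There are at most $\kappa$ blocks, and thus
\begin{equation}\label{eq:hg}
\|h\|^2\lesssim\kappa^3(\|g\|^2+V^2).
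\end{equation}

Let $\Omega$ be the event that, on every interval $I\subseteq[n]$, both $\min_{t\in I}(\sigma+\xi_t)$ and $\min_{t\in I}(\sigma-\xi_t)$ are at most $3\rho\ln n/|I|$.
Each of these conditions fails with probability at most $n^{-3}$, so $\PP(\Omega^c)\le2/n$.
The contribution of $\Omega^c$ to $\EE\|h\|^2$ is therefore at most $50V^2$.

Assume that $\Omega$ holds, and suppose that $g_t>a>0$ for $k$ consecutive indices. These increments involve $k+1$ consecutive values of $r$.
Choose $t_1$ among the first $\lceil k/3\rceil$ of them and $t_2$ among the last $\lceil k/3\rceil$, so that $\sigma-\xi_{t_1}$ and $\sigma+\xi_{t_2}$ are at most $9\rho\ln n/k$.
Then $t_2-t_1\ge k/3$, and \eqref{eq:tube} gives
\[
\frac{ak}{3}\le r_{t_2}-r_{t_1}\le\frac{20m\rho\ln n}{k},
\qquad\text{that is,}\qquad k\le\sqrt{\frac{60m\rho\ln n}{a}} .
\]
Let $R(a)$ be the number of maximal intervals on which $g>a$. The coarea formula gives $\int_0^\infty R(a)\,da\lesssim V$. Consequently,
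\[
\|g_+\|^2=\int_0^{10V}2a\,|\{t:g_t>a\}|\,da
\le\int_0^{10V}2\sqrt{60\,a\,m\rho\ln n}\;R(a)\,da
\lesssim V^{3/2}\sqrt{\rho\,n\ln n}.
\]
The same argument applies to $-g$. Since $V^2\le V^{3/2}\sqrt{\rho n}$, item (i) follows from \eqref{eq:hg}.

We now show (ii). Let $s:=\lfloor\sqrt{m\sigma/(4V)}\rfloor$ and $k:=\lfloor n/2\rfloor$. The hypotheses give $n\ge8$ and $1\le s\le n/8$.
Let $h$ equal $V/4$ on $(k-s,k]$, equal $-V/4$ on $(k,k+s]$, and vanish elsewhere.
Then $\TV(h)=V$, and the support of $h$ lies in $(n/4,3n/4]$.

A window that meets the support either has length $m$ or contains an endpoint of the path. In both cases its length is at least $m/4$.
The sum of $h$ over a window is at most $sV/4$ in absolute value.
It vanishes unless an end of the window lies in the support, which happens for at most $4s$ windows. Therefore
\[
\|Ch\|_1\le4s\cdot\frac{sV}{m}\le\sigma .
\]
Lemma \ref{lem:assouad}, applied to the single vector $h$, bounds the worst-case risk below by
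$\|h\|^2/8=sV^2/64\gtrsim V^{3/2}\sqrt{\sigma m}$.
\end{proof}

\begin{remark}
For fixed $V$, $\sigma$ and $\kappa$, the minimax mean squared error under uniform noise thus lies between constant multiples of $n^{-1/2}$ and $(\ln n/n)^{1/2}$. We have not closed this logarithmic gap.
Under Gaussian noise, the vector $h$ from the proof of (ii) with $s$ of order $n^{2/3}$ has $\|Ch\|\lesssim\sigma$, so the two-point method excludes any rate faster than $n^{-1/3}$.
See \cite{dAM} for inverse problems over TV balls with Gaussian noise.
\end{remark}

\section{Conclusions and future works}
We have quantified the robustness that the dead zone gives to the model of Li and Wang.
For bounded noise with sharp edges, the total squared denoising error is controlled by the total variation of the ground truth, however large the graph is.
For uniform noise, one choice of parameters is minimax optimal on every connected graph and for every radius.
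These guarantees hold for the inexact minimizers that IAPG computes. We close with three questions.
\begin{enumerate}
\item Is the factor $\sqrt{\ln n}$ in Theorem \ref{thm:blur} necessary, and what is the minimax risk for narrow blurs, with $l=o(n)$?
\item Does a bound of order $\sigma V$ hold for isotropic total variation, where Fact \ref{fact:tv} is not available?
\item Proposition \ref{prop:data} is sharp for graphs of bounded degree. Is there a choice of $\lambda$ from the data that attains $\sigma^2+\mathcal R_G$ on all graphs?
\end{enumerate}

\appendix
\section{Necessary intermediate results}
The following is Assouad's lemma \cite[Chapter 2]{Tsybakov}, specialized to uniform noise.

\begin{lemma}[testing under uniform noise]\label{lem:assouad}
Let $\tilde x=C\bar x+\xi$ with uniform noise. Let $h^1,\dots,h^k$ have disjoint supports and satisfy $\|Ch^j\|_1\le\sigma$.
For every estimator $\hat x$, there is $\theta\in\{0,1\}^k$ such that $\bar x=\sum_j\theta_jh^j$ satisfies
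\[
\EE\|\hat x-\bar x\|^2\ge\frac18\sum_j\|h^j\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta,\theta'$ differ only in coordinate $j$, and let $p_\theta,p_{\theta'}$ be the corresponding densities of $\tilde x$. Then
\[
\int\min\{p_\theta,p_{\theta'}\}=\prod_t\Big(1-\frac{|(Ch^j)_t|}{2\sigma}\Big)\ge\frac12 .
\]
For any value of $\hat x$, the two squared errors on the support of $h^j$ add up to at least $\|h^j\|^2/2$.
The two risks on this support therefore add up to at least $\|h^j\|^2/4$.
Average over $\theta$ and sum over $j$.
\end{proof}

\end{document}
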